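# A Short Proof of the Worst-Case Optimality of Myopic Tracking

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the main theorem of Feng, Caldentey and Ryan (2022). A company seeks the best of several products by showing subsets of them to consumers and recording their choices. The theorem states that the Myopic Tracking Policy has the smallest worst-case sample complexity as the error tolerance vanishes. The original proof identifies a hardest instance by convex programming, solves a linear program together with its dual, and then applies concentration bounds to a decomposition of the log-likelihood. We need none of these steps. The lower bound comes from counting the votes that each product must receive. The accuracy and speed of the policy both come from powers of one family of likelihood ratios. The policy, the class of preferences and the constants are those of the original theorem.

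*Key words:* sequential learning, choice-based feedback, best-item identification, supermartingales

## 1. Introduction

**Problem Overview.** A company has $K$ versions of a product and will launch one. Each arriving consumer sees a subset of the versions and votes for one of them. All the company knows is that, within any subset, a version is at most $p$ times as likely to be chosen as a better one. It must name the best version with probability at least $1-\delta$, using few votes.

Feng, Caldentey and Ryan (2022), henceforth FCR, introduced this problem and the *Myopic Tracking Policy* (MTP). The policy fits a ranking by maximum likelihood in a reference model, the *Ordinal Attraction* (OA) model. It displays a random initial segment of that ranking and stops when a likelihood ratio is large. FCR's main result, their Theorem 5, is that no policy has a better worst-case sample complexity as $\delta\downarrow0$. The difficulty is that the true preferences need not follow the model being fitted, and that the displays depend on the fit.

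**Summary of Methodology and Results.** We prove this theorem in full (Theorem 2) from three observations.

1. Under the OA model, the evidence that a display provides against version $k\ge2$ is at most a constant times the probability that $k$ gets the vote. A similar bound holds for the best version. So each version must collect a minimum number of votes, and these minima add up to the sharp lower bound.
2. Under *every* admissible preference, the OA likelihood ratio of any ranking against the true one is a supermartingale. This takes one use of the rearrangement inequality, and accuracy follows at once.
3. When the fitted ranking is wrong, its likelihood ratio dominates all the others, by the definition of maximum likelihood. This turns the analysis of the stopping time into a linear recursion in two numbers.

Table 1 lists what these observations replace. References to FCR follow the numbering of their manuscript.

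| Task | FCR | This paper |
|---|---|---|
| Lower bound | Max-min bound and a primal-dual pair of linear programs (Appendices B, E) | Counting votes |
| Hardest instance | Reduction of the alternatives, KKT multipliers and a minimax exchange (Appendix D) | Not needed; recovered as a corollary |
| Stopping time | Second moment of a last-exit time, a decomposition of the log-likelihood and Azuma's inequality (Appendices C, G) | One recursion and Markov's inequality |
| Accuracy | Change of measure through an intermediate model (Appendix H) | Ville's inequality |

**Table 1** The two proofs compared.

## 2. Related Literature

Three streams of work bear on our argument.

1. *Learning from Choices.* The model, the policy, the OA preferences and the alternative rankings in our lower bound are all due to FCR. Identity (2) below is the expected form of their pairwise representation of the likelihood (their Proposition 3). Inequality (6), which we reprove, appears in their Appendix G. Our numbers $v_1+v_2,v_3,\dots,v_K$ are their unnormalized dual variables. The new step is to read them as vote counts, so that they can be checked one version at a time.

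   The closest later work is Yang and Feng (2026). Their Nested Elimination policy is easier to run than MTP and attains the same worst-case value, with instance-specific bounds and a bounded remainder. Those guarantees are stronger than ours, but they concern a different policy. Their analysis controls the hitting times and hitting distributions of a sequence of multidimensional random walks, and then compares the outcome with the information-theoretic lower bound. Our proof has no stages or hitting distributions, and it includes the lower bound.

2. *Sequential Hypothesis Testing.* The change of measure in our lower bound is standard (Wald 1947, Kaufmann et al. 2016). Fractional powers of likelihood ratios were already used by Chernoff (1959); see also Kartik et al. (2019). Chernoff's analysis splits the sample path at the last time the estimate is wrong, as do FCR and Mukherjee et al. (2022). Our recursion replaces that device.

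3. *Test Supermartingales.* It is known that monotonicity can keep a likelihood ratio valid over a composite hypothesis (Ramdas and Wang 2024, Grünwald and Koolen 2025). Lemma 1(a) is a version of this idea for rankings. FCR's Appendix H contains a related one-step inequality for a particular pair of rankings.

## 3. Roadmap of Analysis and Results

Section 4 fixes notation, and Section 5 states the lower bound. Section 6 isolates the two properties of the preferences that the upper bound uses. Section 7 describes MTP and assembles the main theorem. The supporting proofs are in Appendices A–D. Appendix E proves two by-products that the main theorem does not need.

Besides the inequalities of Jensen and Markov, we quote only two results.

- *Rearrangement inequality* (Hardy et al. 1934). If $x_1\ge\dots\ge x_n$ and $y_1\ge\dots\ge y_n$, then $\sum_i x_iy_{\phi(i)}\le\sum_i x_iy_i$ for every permutation $\phi$.
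- *Ville's inequality* (Ville 1939). A nonnegative supermartingale started at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

## 4. Model and Problem Formulation

Fix $K\ge2$ and $p\in(0,1)$. Write $q=\log(1/p)$ and $[n]=\{1,\dots,n\}$. A *display set* is a subset of $[K]$ with at least two elements. A *ranking* is a permutation $\sigma$ of $[K]$, where $\sigma(i)$ is the position of version $i$. We write $\sigma(i|S)$ for the position of $i$ among the members of $S$, and $\sigma_*$ for the identity ranking.

**Definition 1.** ($p$-Separable Preferences) A preference $f$ assigns to each display set $S$ a probability distribution $f(\cdot|S)$ with support $S$. It belongs to $\mathcal M_p$ if some ranking $\sigma_f$ satisfies
$$f(j|S)\le p\,f(i|S)\qquad\text{whenever } i,j\in S\text{ and }\sigma_f(i)<\sigma_f(j).\quad\diamond$$

FCR also allow $p=0$, but the class is then empty.

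A *policy* chooses display sets $S_1,S_2,\dots$ adaptively and possibly at random. Given the past and $S_t$, the vote $X_t$ has law $f(\cdot|S_t)$. At a stopping time $\tau$ the policy selects a version. The $\sigma$-field $\mathcal F_t$ records everything that precedes the draw of $S_{t+1}$, including the policy's own randomization.

**Definition 2.** (Accuracy) A policy is *$\delta$-accurate* if, under every $f\in\mathcal M_p$, it stops almost surely and selects $\sigma_f^{-1}(1)$ with probability at least $1-\delta$. A family $\Pi=\{\pi_\delta\}_{\delta\in(0,1)}$ is *accurate* if each $\pi_\delta$ is $\delta$-accurate. $\diamond$

**The Ordinal Attraction Model.** Put $s_i=(1-p)p^{i-1}$ and $b_n=s_1+\dots+s_n$. The OA preference with ranking $\sigma$ is $g_\sigma(i|S)=s_{\sigma(i|S)}/b_{|S|}$ for $i\in S$. It belongs to $\mathcal M_p$. Write $g=g_{\sigma_*}$, and define the likelihood ratios
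$$r_\sigma(i|S)=\frac{g_\sigma(i|S)}{g(i|S)}=p^{\sigma(i|S)-\sigma_*(i|S)},\qquad R_t(\sigma)=\prod_{\ell=1}^t r_\sigma(X_\ell|S_\ell).\tag{1}$$

Each pair $i<j$ in $S$ that $\sigma$ reverses adds one to the position of $i$ and subtracts one from that of $j$. Hence the expected evidence against $\sigma$ from one vote is
$$d_S(f,\sigma):=-\sum_{i\in S}f(i|S)\log r_\sigma(i|S)=q\sum_{\substack{i<j\text{ in }S\\ \sigma(j)<\sigma(i)}}\big(f(i|S)-f(j|S)\big).\tag{2}$$

Finally, let $W=\{\sigma:\sigma(1)\ne1\}$ be the set of rankings that do not put version 1 first. It has $(K-1)(K-1)!$ elements.

## 5. A Lower Bound on the Required Number of Votes

For $2\le k\le K$ let $a_k=q\sum_{i<k}(s_i-s_k)$, so that $0<a_2<\dots<a_K$. Define
$$v_1=\frac{s_1}{a_2},\qquad v_k=\frac{s_k}{a_k}\quad(k\ge2),\qquad I=\frac1{v_1+\dots+v_K}.$$

**Theorem 1.** (Lower Bound) *Let $\delta\in(0,1)$ and $L_\delta=(1-\delta)\log(1/\delta)-\log2$. Every $\delta$-accurate policy satisfies $\mathbb E_g[\tau]\ge L_\delta/I$.*

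The proof, in Appendix A, shows that version $k$ must receive at least $v_kL_\delta$ votes on average, whatever sets are displayed.

## 6. Worst-Case Analysis: Two Consequences of Separability

With the convention $1/a_{K+1}=0$, set
$$\lambda_n=I\,b_n\Big(\frac1{a_n}-\frac1{a_{n+1}}\Big),\qquad n=2,\dots,K.\tag{3}$$
These numbers are positive. They sum to one, because expanding $b_n$ and telescoping gives $\sum_n\lambda_n=I\sum_k s_k/a_{\max(k,2)}=1$. Since $a_n=q[1-np^{n-1}+(n-1)p^n]$ and $b_n=1-p^n$, they are exactly the display probabilities in FCR's equation (7).

**Lemma 1.** *Let $f\in\mathcal M_p$ have ranking $\sigma_*$.*

*(a) For every ranking $\sigma$ and display set $S$, $\ \sum_{i\in S}f(i|S)\,r_\sigma(i|S)\le1$.*

*(b) For every $\sigma\in W$, $\ \sum_{n=2}^K\lambda_n\,d_{[n]}(f,\sigma)\ge I$.*

The proof is in Appendix B. Part (a) says that no display favors a false ranking on average. Part (b) says that displaying initial segments of the true ranking, with probabilities (3), refutes every false winner at rate at least $I$.

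## 7. Optimality of the Myopic Tracking Policy

The OA likelihood of $\sigma$ equals $R_t(\sigma)$ times a factor that does not depend on $\sigma$. FCR's policy can therefore be written as follows.

> **Algorithm 1** Myopic Tracking Policy with threshold $\beta>0$
>
> **Step 0.** Display an arbitrary set $S_1$, record $X_1$, and put $t=1$.
>
> **Step 1.** Choose $\sigma_t\in\arg\max_\sigma R_t(\sigma)$.
>
> **Step 2.** If $R_t(\sigma_t)\ge e^\beta R_t(\sigma)$ for every $\sigma$ whose first version differs from that of $\sigma_t$, stop and select the first version of $\sigma_t$.
>
> **Step 3.** Otherwise draw $n$ with probability $\lambda_n$, display the first $n$ versions of $\sigma_t$, and record $X_{t+1}$. Increase $t$ by one and return to Step 1.

FCR break ties in Step 1 uniformly at random. Our proof allows any rule.

### 7.1. Worst-Case Asymptotic Optimality

**Theorem 2.** (FCR, Theorem 5) *Let $\beta=C_0+\log(1/\delta)$ for a constant $C_0\ge\log\big((K-1)(K-1)!\big)$. Then MTP is accurate, and*
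$$\sup_{f\in\mathcal M_p}\limsup_{\delta\downarrow0}\frac{\mathbb E_f^{\rm MTP}[\tau]}{\log(1/\delta)}=\frac1I=\min_{\Pi\text{ accurate}}\ \sup_{f\in\mathcal M_p}\limsup_{\delta\downarrow0}\frac{\mathbb E_f^{\pi_\delta}[\tau]}{\log(1/\delta)}.$$

We deduce this from Theorem 1 and two statements about MTP, proved in Appendices C and D.

**Theorem 3.** (Sample Complexity) *For every $f\in\mathcal M_p$ and $J\in(0,I)$ there is a finite constant $C$ such that MTP satisfies $\mathbb E_f[\tau]\le\beta/J+C$ for all $\beta>0$.*

**Theorem 4.** (Accuracy) *Under every $f\in\mathcal M_p$, MTP selects a wrong version with probability at most $(K-1)(K-1)!\,e^{-\beta}$.*

Both proofs study $R_t(\sigma)^\theta$. The power $\theta=1$ controls errors, $\theta=1/2$ controls the periods in which $\sigma_t$ is wrong, and a small $\theta$ gives the rate.

*Proof of Theorem 2.* MTP stops almost surely by Theorem 3, so it is accurate by Theorem 4. For each $f$, Theorem 3 bounds its limit superior by $1/J$ for every $J<I$, and hence by $1/I$. By Theorem 1, every accurate family, including MTP, has limit superior at least $1/I$ at $f=g$. ∎

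### 7.2. Two By-Products

For a distribution $\nu$ on display sets, let $D_\nu(f\|f')$ be the $\nu$-average of the Kullback–Leibler divergences $D_S(f\|f')=\sum_{i\in S}f(i|S)\log\frac{f(i|S)}{f'(i|S)}$. FCR's proof is built around Chernoff's information measure
$$I_*(f)=\sup_\nu\inf_{f'}D_\nu(f\|f'),$$
where $f'$ ranges over the members of $\mathcal M_p$ whose best version differs from that of $f$. We did not need this quantity, but FCR's results about it (their Theorems 3 and 4) follow from the same inequalities.

**Corollary 1.** *We have $\min_{f\in\mathcal M_p}I_*(f)=I_*(g)=I$. The unique maximizer for $g$ is given by $\nu([n])=\lambda_n$.*

The proof of Theorem 3 also improves FCR's $o(\beta)$ remainder.

**Corollary 2.** *For each $f\in\mathcal M_p$, MTP satisfies $\mathbb E_f[\tau]\le\beta/I+O(\sqrt\beta)$ as $\beta\to\infty$.*

## 8. Concluding Remarks and Further Directions

The analysis of MTP uses separability only through Lemma 1. It therefore applies to any other preference with full support that satisfies the two inequalities of that lemma.

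We leave two questions open. The first is whether the remainder for MTP can be bounded, as it is for Nested Elimination. The second is whether the constant in Theorem 3 can be chosen independently of $f$.

## References

Chernoff H (1959) Sequential design of experiments. *Ann. Math. Statist.* 30(3):755–770.

Feng Y, Caldentey R, Ryan CT (2022) Robust learning of consumer preferences. *Oper. Res.* 70(2):918–962.

Grünwald PD, Koolen WM (2025) Supermartingales for one-sided tests: Sufficient monotone likelihood ratios are sufficient. arXiv:2502.04208.

Hardy GH, Littlewood JE, Pólya G (1934) *Inequalities* (Cambridge University Press).

Kartik D, Nayyar A, Mitra U (2019) Fixed-horizon active hypothesis testing. arXiv:1911.06912.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17(1):1–42.

Mukherjee S, Tripathy A, Nowak R (2022) Chernoff sampling for active testing and extension to active regression. *AISTATS*. arXiv:2012.08073.

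Ramdas A, Wang R (2024) Hypothesis testing with e-values. arXiv:2410.23614.

Ville J (1939) *Étude critique de la notion de collectif* (Gauthier-Villars).

Wald A (1947) *Sequential Analysis* (Wiley).

Yang J, Feng Y (2026) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295, version of August 2026. Preliminary version in *ICML* 2023.

## Appendix A: Proof of Theorem 1

We may assume $\mathbb E_g[\tau]<\infty$. For $k\ge2$, let $\hat\sigma_k$ be obtained from $\sigma_*$ by moving version $k$ to first place. Put $\hat\sigma_1=\hat\sigma_2$. All these rankings lie in $W$.

**Step 1.** We claim that, for every $k\in[K]$ and every display set $S$,
$$v_k\,d_S(g,\hat\sigma_k)\le g(k|S).\tag{4}$$

Let $k\ge2$. The pairs reversed by $\hat\sigma_k$ are $(i,k)$ with $i<k$, so both sides vanish if $k\notin S$. If $k\in S$, let $j=\sigma_*(k|S)$. By (2) and the definition of $v_k$,
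$$d_S(g,\hat\sigma_k)=g(k|S)\;q\sum_{m=1}^{j-1}(p^{-m}-1),\qquad \frac1{v_k}=q\sum_{m=1}^{k-1}(p^{-m}-1).$$
Since $j\le k$, (4) follows.

For $k=1$, the only reversed pair is $(1,2)$. So $d_S(g,\hat\sigma_1)$ equals $q(1-p)g(1|S)=g(1|S)/v_1$ if $\{1,2\}\subseteq S$, and equals zero otherwise.

**Step 2.** We claim that
$$\mathbb E_g[-\log R_\tau(\sigma)]\ge L_\delta\qquad\text{for every }\sigma\in W.\tag{5}$$

The expectation exists because the increments of $\log R_t(\sigma)$ are bounded. Let $A$ be the event that version 1 is selected. Accuracy gives $\mathbb P_g(A)\ge1-\delta$ and $\mathbb P_{g_\sigma}(A)\le\delta$. On $\mathcal F_t$, the density of $\mathbb P_{g_\sigma}$ with respect to $\mathbb P_g$ is $R_t(\sigma)$. Summing over the values of $\tau$, we get
$$\mathbb E_g\big[R_\tau(\sigma)\,\delta^{-\mathbf 1_A}\big]=\delta^{-1}\mathbb P_{g_\sigma}(A)+\mathbb P_{g_\sigma}(A^c)\le2.$$
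Jensen's inequality yields $\mathbb E_g[\log R_\tau(\sigma)]+\mathbb P_g(A)\log(1/\delta)\le\log2$, which implies (5).

**Step 3.** Let $N_k$ be the number of votes for version $k$ up to time $\tau$. Both $S_t$ and the event $\{t\le\tau\}$ are determined before $X_t$ is drawn. Conditioning term by term, which is allowed since the terms are bounded and $\mathbb E_g[\tau]<\infty$, we obtain
$$\mathbb E_g[N_k]=\mathbb E_g\sum_{t\le\tau}g(k|S_t)\ \overset{(4)}{\ge}\ v_k\,\mathbb E_g\sum_{t\le\tau}d_{S_t}(g,\hat\sigma_k)=v_k\,\mathbb E_g[-\log R_\tau(\hat\sigma_k)]\ \overset{(5)}{\ge}\ v_kL_\delta.$$
Since $\tau=N_1+\dots+N_K$, summing over $k$ proves the theorem. ∎

## Appendix B: Proof of Lemma 1

From one element of $S$ to the next, $g(\cdot|S)$ is multiplied by exactly $p$, and $f(\cdot|S)$ by at most $p$. Hence $h(i)=f(i|S)/g(i|S)$ is nonincreasing on $S$.

**Part (a).** The vector $g_\sigma(\cdot|S)$ is a rearrangement of the decreasing vector $g(\cdot|S)$. Therefore
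$$\sum_{i\in S}f(i|S)\,r_\sigma(i|S)=\sum_{i\in S}h(i)\,g_\sigma(i|S)\le\sum_{i\in S}h(i)\,g(i|S)=1.$$

**Part (b).** Let $k\ge2$ be the first version of $\sigma$. Take $S=[n]$ with $n\ge k$, and write $x_i=f(i|S)$ and $y_i=g(i|S)=s_i/b_n$. We claim that
$$\sum_{i<k}(x_i-x_k)\ \ge\ \sum_{i<k}(y_i-y_k).\tag{6}$$

- If $x_k\ge y_k$, then $x_i-x_k\ge(p^{i-k}-1)x_k\ge(p^{i-k}-1)y_k=y_i-y_k$ for each $i<k$.
- If $x_k<y_k$, then $x_i<y_i$ for all $i\ge k$, because $h$ is nonincreasing. Both vectors sum to one, so $\sum_{i<k}x_i>\sum_{i<k}y_i$. Together with $x_k<y_k$, this gives (6).

Every term on the right of (2) is positive, and $\sigma$ reverses all pairs $(i,k)$ with $i<k$. Thus (6) gives $d_{[n]}(f,\sigma)\ge a_k/b_n$ for $n\ge k$, while $d_{[n]}(f,\sigma)\ge0$ for $n<k$. By (3),
$$\sum_{n=2}^K\lambda_n\,d_{[n]}(f,\sigma)\ge I\,a_k\sum_{n=k}^K\Big(\frac1{a_n}-\frac1{a_{n+1}}\Big)=I.\qquad∎$$

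## Appendix C: Proof of Theorem 3

### C.1. Preliminaries

Relabel the versions so that $\sigma_f=\sigma_*$. This leaves the form of Algorithm 1 unchanged, because the denominator in (1) cancels in Steps 1 and 2. Let the display rule continue after $\tau$. Then $R_t$ and $\sigma_t$ are defined for all $t\ge1$ and do not depend on $\beta$.

For $\theta\in[0,1]$ put $m_S(\sigma,\theta)=\sum_{i\in S}f(i|S)\,r_\sigma(i|S)^\theta$. By Lemma 1(a) and Jensen's inequality, $m_S(\sigma,\theta)\le1$. Hence
$$\mathbb E_f\big[R_{t+1}(\sigma)^\theta\,\big|\,\mathcal F_t,S_{t+1}\big]=m_{S_{t+1}}(\sigma,\theta)\,R_t(\sigma)^\theta\le R_t(\sigma)^\theta.\tag{7}$$

### C.2. Main Body of the Proof

**Step 1.** Let $u_t=\sum_{\sigma\ne\sigma_*}\mathbb E_f[R_t(\sigma)^{1/2}]$. We claim that there is a $\rho\in(0,1)$ with
$$u_{t+1}\le\rho\,u_t\qquad(t\ge1).\tag{8}$$

If $\sigma\ne\sigma_*$, then $r_\sigma(\cdot|[K])$ is a ratio of two different probability vectors and so is not constant. Jensen's inequality is then strict, giving $m_{[K]}(\sigma,1/2)<1$. MTP displays $[K]$ with probability $\lambda_K>0$, whatever $\sigma_t$ is. So (7) gives (8) with
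$$\rho=1-\lambda_K+\lambda_K\max_{\sigma\ne\sigma_*}m_{[K]}(\sigma,1/2).$$

**Step 2.** For $\sigma\in W$, the function $\theta\mapsto\sum_n\lambda_nm_{[n]}(\sigma,\theta)$ equals $1$ at $\theta=0$. Its derivative there is $-\sum_n\lambda_nd_{[n]}(f,\sigma)\le-I<-J$, by Lemma 1(b). Since $W$ is finite, we can fix $\theta\in(0,1/2]$ so small that $\gamma=e^{-\theta J}$ satisfies
$$\gamma>\rho\qquad\text{and}\qquad\sum_{n}\lambda_n\,m_{[n]}(\sigma,\theta)\le\gamma\quad\text{for all }\sigma\in W.\tag{9}$$

Fix $\sigma\in W$ and let $w_t=\mathbb E_f[R_t(\sigma)^\theta]$. We claim that
$$w_{t+1}\le\gamma\,w_t+u_t\qquad(t\ge1).\tag{10}$$
To see this, we bound $\mathbb E_f[R_{t+1}(\sigma)^\theta\,|\,\mathcal F_t]$ in two cases.

- If $\sigma_t=\sigma_*$, then $S_{t+1}=[n]$ with probability $\lambda_n$. By (7) and (9), the conditional expectation is at most $\gamma R_t(\sigma)^\theta$.
- If $\sigma_t\ne\sigma_*$, it is at most $R_t(\sigma)^\theta$ by (7). Since $\sigma_t$ maximizes $R_t$, we have $R_t(\sigma_t)\ge R_t(\sigma)$ and $R_t(\sigma_t)\ge R_t(\sigma_*)=1$. Therefore
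$$R_t(\sigma)^\theta\le R_t(\sigma_t)^\theta\le R_t(\sigma_t)^{1/2}\le\sum_{\sigma'\ne\sigma_*}R_t(\sigma')^{1/2}.$$

Adding the two bounds and taking expectations proves (10). Combining (8) and (10),
$$w_{t+1}+\frac{u_{t+1}}{\gamma-\rho}\le\gamma\Big(w_t+\frac{u_t}{\gamma-\rho}\Big).$$
By (7) with $t=0$, we have $w_1\le1$ and $u_1\le K!$. Hence, for all $t\ge1$,
$$w_t\le B\gamma^t,\qquad\text{where } B=\frac1\gamma\Big(1+\frac{K!}{\gamma-\rho}\Big).$$

**Step 3.** Suppose that $R_t(\sigma)\le e^{-\beta}$ for all $\sigma\in W$. Since $R_t(\sigma_t)\ge1$, the ranking $\sigma_t$ is not in $W$. The stopping test then compares $\sigma_t$ with exactly the members of $W$, and it succeeds. So $\tau\le t$.

By a union bound and Markov's inequality, it follows that for $t\ge1$,
$$\mathbb P_f(\tau>t)\le\sum_{\sigma\in W}\mathbb P_f\big(R_t(\sigma)^\theta>e^{-\theta\beta}\big)\le|W|\,B\,e^{\theta\beta}\gamma^t=|W|\,B\,\gamma^{\,t-\beta/J}.$$
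We use this bound for $t\ge\lceil\beta/J\rceil$ and the bound $1$ for smaller $t$. This gives
$$\mathbb E_f[\tau]=\sum_{t\ge0}\mathbb P_f(\tau>t)\le\frac\beta J+1+\frac{|W|\,B}{1-\gamma}.\tag{11}$$
Neither $B$ nor $\gamma$ depends on $\beta$. ∎

## Appendix D: Proof of Theorem 4

Relabel and continue the displays as in Appendix C.1. By Lemma 1(a), each $R_t(\sigma)$ is a nonnegative supermartingale under $\mathbb P_f$, with $R_0(\sigma)=1$.

If MTP selects a wrong version, then $\sigma_\tau\in W$, and the stopping test gives $R_\tau(\sigma_\tau)\ge e^\beta R_\tau(\sigma_*)=e^\beta$. Thus $R_t(\sigma)$ reaches $e^\beta$ for some $\sigma\in W$. By Ville's inequality and a union bound, this has probability at most $|W|e^{-\beta}$. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Relabel so that $\sigma_f=\sigma_*$, and let $f'\in\mathcal M_p$ have ranking $\sigma\in W$. Apply Lemma 1(a) to $f'$, with the roles of $\sigma$ and $\sigma_*$ exchanged. This gives $\sum_{i\in S}f'(i|S)/r_\sigma(i|S)\le1$. By Jensen's inequality,
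$$d_S(f,\sigma)-D_S(f\|f')=\sum_{i\in S}f(i|S)\log\frac{f'(i|S)}{f(i|S)\,r_\sigma(i|S)}\le0.$$
By Lemma 1(b), the choice $\nu([n])=\lambda_n$ therefore achieves at least $I$. So $I_*(f)\ge I$.

Conversely, $D_S(g\|g_\sigma)=d_S(g,\sigma)$. Summing (4) over $k$ and averaging over any $\nu$ gives
$$\sum_{k=1}^Kv_k\,D_\nu(g\|g_{\hat\sigma_k})\le1.$$
One of these divergences is thus at most $I$, and so $I_*(g)=I$.

If $\nu$ is optimal for $g$, all these divergences equal $I$, and (4) is tight for every $k$ and every $S$ in the support of $\nu$. Tightness at $k=\max S$ forces $\sigma_*(k|S)=k$, that is, $S=[k]$. The triangular system $\sum_{n\ge k}\nu([n])\,a_k/b_n=I$, for $k=2,\dots,K$, then determines $\nu$. ∎

*Proof of Corollary 2.* We have $|\log r_\sigma|\le c:=(K-1)q$, and $e^z\le1+z+z^2$ for $|z|\le1$. So for $0<\theta\le\min(1/2,1/c)$ and $\sigma\in W$, Lemma 1(b) gives
$$\sum_n\lambda_n\,m_{[n]}(\sigma,\theta)\le1-\theta I+c^2\theta^2\le e^{-\theta(I-c^2\theta)}.$$
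For large $\beta$, condition (9) therefore holds with $\theta=\beta^{-1/2}$ and $J=I-c^2\theta$. With this choice, $\beta/J=\beta/I+O(\sqrt\beta)$, $B=O(1)$ and $1/(1-\gamma)=O(\sqrt\beta)$. The claim follows from (11). ∎
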